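# KOLMOGOROV AND BERRY–ESSÉEN INEQUALITIES IN TOTAL VARIATION FOR REVERSIBLE MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_t)$ be a stationary reversible Markov process in continuous time with spectral gap $\lambda_1>0$. For every real function $f$ which is integrable along the paths, we construct a Lévy process $(Z_t)$ such that, at each time $t$, the laws of $\int_0^t f(X_u)\,du$ and $Z_t$ are within $C/(\lambda_1t)$ in total variation. The constant is absolute, no moment or smoothness condition is needed, and the order is optimal. For $f$ with a third moment, we deduce a Berry–Esséen inequality in total variation.

**Mathematics Subject Classification.** 60F05, 60E07, 60J25, 60J55.

**Keywords and phrases:** Markov process, spectral gap, infinitely divisible law, total variation, Berry–Esséen, perturbation theory.

## 1. INTRODUCTION

Let $(X_t)$ be a stationary measurable Markov process on a general state space, with invariant probability $\pi$. Throughout the paper its semigroup $P_t=e^{tL}$ is strongly continuous and selfadjoint on $L^2(\pi)$, and has a spectral gap $\lambda_1>0$:
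$$\mathcal E(g):=\langle -Lg,g\rangle\ge\lambda_1\operatorname{Var}_\pi(g).$$
We call a measurable real function $f$ *admissible* if $\int_0^t|f(X_u)|\,du<\infty$ almost surely for all $t$. This is the condition under which
$$S_t=\int_0^tf(X_u)\,du$$
is defined, and it holds in particular for $f\in L^1(\pi)$. To attach a confidence interval to the empirical mean $t^{-1}S_t$, one needs the law $\mu_t$ of $S_t$ up to a known error.

For bounded $f$, Lezaud [9] bounded the Kolmogorov distance $d_K$ between $\mu_t$ and a Gaussian law by a multiple of $\|f\|_\infty/(\lambda_1\sigma_f\sqrt t)$, up to an exponentially small term. Here $\sigma_f^2$ is the asymptotic variance. He left the case of unbounded functions open. He also sought a bound which does not depend on $f$ [9, Rem. 3.2], but the one he obtained involves an $L^2\to L^\infty$ norm, which the gap does not control. Later works treat particular classes of functions, without assuming reversibility. Ferré, Hervé and Ledoux [4] obtained the rate $t^{-1/2}$ for $d_K$ under a moment of order $3+\varepsilon$. Jara, Komorowski and Olla [5] obtained stable limits for heavy-tailed functions of Markov chains.

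A bound valid for all $f$ must allow non-Gaussian approximations. For sums of $n$ independent identically distributed variables, this is the subject of Kolmogorov's uniform limit theorem [7]: the sum is close to an infinitely divisible law, uniformly in the law of the summands. Arak showed that the exact order of the error in $d_K$ is $n^{-2/3}$ (see [1]). Zaitsev [14] showed that the theorem is false in total variation. For dependent summands, the problem has been studied for special chains, such as those with two states [10, 12].

We show that for reversible processes in continuous time the answer is stronger than for independent variables, both in the distance and in the rate. We write $\|\mu\|_{TV}=\sup_{|\varphi|\le1}|\int\varphi\,d\mu|$. Let $\mathcal B$ be the Goldie–Steutel–Bondesson class [2]. It consists of the infinitely divisible laws whose Lévy measure has a completely monotone density on each half-line, and it contains the Gaussian, stable and gamma laws. Our main result is the following.

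**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For every stationary reversible Markov process with spectral gap $\lambda_1>0$ and every admissible $f$, there is a Lévy process $(Z_t)$, with laws $\nu_t\in\mathcal B$, such that*
$$\|\mu_t-\nu_t\|_{TV}\le\frac{C}{\lambda_1t}\qquad\text{for all }t>0.\tag{1.1}$$
*The order is optimal. There are $c>0$ and a two-state process such that $\|\mu_t-D\|_{TV}\ge c/(\lambda_1t)$ for all large $t$ and every infinitely divisible law $D$.*

**Remark 1.2.** For bounded $f$ with $\pi(f)=0$, the exponent $\Psi(r)=\log Ee^{irZ_1}$ solves
$$\Psi(r)=-r^2\Big\langle\big(-\overline{\Psi(r)}-L-ir\tilde M_f\big)^{-1}f,\,f\Big\rangle,\tag{1.2}$$
where $\tilde M_fg=fg-\pi(fg)$ acts on functions of mean zero. For small $r$, the perturbed eigenvalue expanded in [9] solves the same equation with $\Psi$ in place of $-\overline\Psi$, but it is not a Lévy exponent in general. Changing the sign of the real part in this one place produces a Lévy exponent. Keeping the imaginary part selects the correct centring at every scale simultaneously.

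Theorem 1.1 determines which limit laws can occur.

**Corollary 1.3.** *Consider sequences of stationary reversible processes, admissible functions and times such that $\lambda_1^{(n)}t_n\to\infty$. The possible weak limits of the laws of $S^{(n)}_{t_n}$ are exactly the laws of $\mathcal B$.*

It also gives the following Berry–Esséen bounds.

**Theorem 1.4.** *In the setting of Theorem 1.1, for every non-degenerate Gaussian law $N$,*
$$\|\mu_t-N\|_{TV}\le C\Big(d_K(\mu_t,N)+\frac1{\lambda_1t}\Big).\tag{1.3}$$
*If $f\in L^3(\pi)$ is non-zero, $\pi(f)=0$ and $\sigma_f^2=2\langle f,(-L)^{-1}f\rangle$, then*
$$\big\|\mu_t-\mathcal N(0,\sigma_f^2t)\big\|_{TV}\le\frac{C}{\sqrt t}\,\min\left\{\frac{\|f\|_\infty}{\lambda_1\sigma_f},\ \frac{\|f\|_3^3}{\lambda_1^2\sigma_f^3}\right\}.\tag{1.4}$$

**Remark 1.5.** Unlike those of [9], our constants are not computed. The results concern the law at each fixed time, and not a coupling of paths. If the initial law has a density of $L^2(\pi)$-norm $N_q$, then (1.1) and (1.4) hold for $S_{u+t}-S_u$ with the additional term $N_qe^{-\lambda_1u}$, since this quantity bounds the distance from the law of $X_u$ to $\pi$.

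**Example 1.6** (Ornstein–Uhlenbeck and jump processes). For $L=\Delta-x\cdot\nabla$ on $\mathbb R^n$ we have $\lambda_1=1$. Every locally bounded Borel function is admissible, whatever its growth. For a reversible jump process with bounded rates and a spectral gap, every measurable function is admissible.

**Example 1.7** (Two states). Let $X_t=\pm1$ jump at rate $1/2$, and let $f(x)=x$. The perturbed eigenvalue is $\frac12(\sqrt{1-4r^2}-1)$, whereas (1.2) gives $\Psi(r)=\frac12(1-\sqrt{1+4r^2})$. So $Z$ is a normal inverse Gaussian process.

The paper is arranged as follows. Section 2 solves (1.2). Section 3 shows that integrals over separated time intervals add like independent variables, in total variation after smoothing at a fixed scale. Section 4 proves (1.1) for bounded functions. Section 5 removes the boundedness, and proves the lower bound and Corollary 1.3. Section 6 proves Theorem 1.4. Appendix A collects the properties of $\mathcal B$ that we use.

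## 2. THE LÉVY EXPONENT OF A BOUNDED FUNCTION

The letters $C,c$ denote positive absolute constants, whose values may change. By a change of time we assume $\lambda_1=1$. In Sections 2–4, $f$ is bounded and non-constant. Set $H=-L$ and $A_r=L+irM_f$, where $M_f$ is multiplication by $f$. By the Feynman–Kac formula,
$$F_u(r):=e^{uA_r}\mathbf 1=E(e^{irS_u}\mid X_0),\qquad \phi_u(r):=\pi(F_u(r))=\hat\mu_u(r).$$
Reversibility gives $\pi(g\,e^{uA_r}h)=\pi(h\,e^{uA_r}g)$. Therefore
$$\Delta_{u,v}:=\phi_{u+v}-\phi_u\phi_v=\pi\big((F_u-1)(F_v-\phi_v)\big).\tag{2.1}$$

For a function $\Phi$ on a closed set $B\subset\mathbb R$, put
$$\|\Phi\|_{W(B)}=\inf\{\|\mu\|_{TV}:\ \hat\mu=\Phi\text{ on }B\},$$
and write $W(R)$ for $W([-R,R])$. This is a Banach algebra norm. It is unchanged by conjugation and by multiplication by $e^{icr}$, and characteristic functions have norm at most $1$. For compact $B$, the map $y\mapsto e^{iry}$ is continuous in this norm, so the integrals and expectations below are Bochner integrals.

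Fix a real even Schwartz function $\kappa$ such that $\hat\kappa=1$ on $[-\frac12,\frac12]$ and $\hat\kappa=0$ outside $[-1,1]$. Let $\kappa_R(y)=R\kappa(Ry)$. Then
$$\|\mu*\kappa_R\|_{TV}\le C\|\hat\mu\|_{W(R)},\qquad\|\hat\mu\|_{W(R)}\le\|\mu*\kappa_{2R}\|_{TV}.$$
If $\Psi$ is the exponent of a law of $\mathcal B$, we always write $\theta=-\operatorname{Re}\Psi$.

**Lemma 2.1.** *There is an exponent $\Psi$ of class $\mathcal B$ such that, for each $r\ne0$, we have $\theta(r)>0$ and there is $w$ in the domain of $L$ with $\pi(w)=0$ and*
$$\big(-\overline{\Psi(r)}-A_r\big)(1+w)=2\theta(r).\tag{2.2}$$

*Proof.* Replacing $f$ by $af+b$ and $\Psi(r)$ by $\Psi(ar)+ibr$ preserves (2.2). So we may assume $\pi(f)=0$.

Let $\mathcal K$ be the set of holomorphic functions $h$ on the upper half-plane such that $\operatorname{Im}h\le0$ and $|h(\zeta)|\le\|f\|_2^2/\operatorname{Im}\zeta$. It is convex, and compact for locally uniform convergence. For $h\in\mathcal K$, define
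$$(\mathcal Th)(\zeta)=\Big\langle\big(\zeta H-\tilde M_f+\overline{h(-\bar\zeta)}\big)^{-1}f,\,f\Big\rangle,$$
where the operators act on functions of mean zero. There $H\ge1$, so the operator in parentheses has imaginary part at least $\operatorname{Im}\zeta$. It is thus invertible, with inverse of norm at most $1/\operatorname{Im}\zeta$, and $\operatorname{Im}\mathcal Th<0$. Hence $\mathcal T$ maps $\mathcal K$ into itself, and it is continuous by the resolvent identity. The Schauder–Tychonoff theorem gives a fixed point $h$.

By Nevanlinna's theorem, $h(\zeta)=\int(\zeta-k)^{-1}\rho(dk)$ for a non-zero finite positive measure $\rho$. Set
$$\Psi(r)=-r^2\int\frac{\rho(dk)}{1-irk}.$$
This has the form (A.1), with $\tau=\rho/(1+k^2)$ and $b=-\int k\,d\tau$.

For $r<0$ and $\zeta=1/(ir)$, we have $h(\zeta)=\zeta\Psi(r)$ and $\overline{h(-\bar\zeta)}=-\zeta\overline{\Psi(r)}$. So $\mathcal Th=h$ gives (1.2), and the case $r>0$ follows by conjugation. Put $s=-\overline{\Psi(r)}$ and $w=ir(s+H-ir\tilde M_f)^{-1}f$. Then $\Psi(r)=ir\pi(fw)$, and
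$$(s-A_r)(1+w)=s-ir\pi(fw)=s-\Psi(r)=2\theta(r).\qquad\square$$

We fix such a $\Psi$, transform it as above under affine changes of $f$, and let $\nu_u$ be the law with exponent $u\Psi$. We say that $f$ is *centred at $R$* if $\operatorname{Im}\Psi(R)=0$. This can be achieved by adding a constant to $f$. Doing so changes neither $\theta$ nor the $W$-norms of $\Delta_{u,v}$ and $\phi_u-e^{u\Psi}$.

**Lemma 2.2.** *For $r\neq0$ and $u\ge0$, with $\Psi=\Psi(r)$ and $\theta=\theta(r)$,*
$$\int_0^\infty e^{v\overline\Psi}\phi_v\,dv=\frac1{2\theta},\qquad |1+w|\le2,\qquad\|w\|_2^2\le\mathcal E(w)\le\theta,\tag{2.3}$$
$$\|F_u-e^{u\Psi}\|_2\le2\sqrt\theta\,(1+u\theta),\qquad|\phi_u-e^{u\Psi}|\le4\theta(1+u\theta)^2,\tag{2.4}$$
$$\|e^{uA_r}\|_{2,2}\le5e^{-cu\min(\theta,1)}.\tag{2.5}$$

*Proof.* Let $s=-\overline\Psi$, so that $\operatorname{Re}s=\theta$. By (2.2), $1+w=2\theta\int_0^\infty e^{-sv}F_v\,dv$, which gives the first two claims of (2.3). Taking the real part of the inner product of (2.2) with $1+w$ gives $\theta\|w\|_2^2+\mathcal E(w)=\theta$, and hence the third.

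Equation (2.2) also reads $(A_r-\Psi)(1+w)=2\theta w$. By Duhamel's formula,
$$F_u-e^{u\Psi}=e^{u\Psi}w-e^{uA_r}w+2\theta\int_0^ue^{(u-v)\Psi}e^{vA_r}w\,dv.$$
This gives the first bound in (2.4). For the second, we integrate against $\pi$ and use $\pi(e^{vA_r}w)=\pi\big((F_v-e^{v\Psi})w\big)$.

For (2.5) we use a theorem of Wei [13, Th. 1.3]. If $A$ generates a contraction semigroup on a Hilbert space, then $\|e^{uA}\|\le e^{\pi/2-u\eta_0}$, where $\eta_0$ is the infimum of $\|(A-i\beta)g\|$ over real $\beta$ and unit vectors $g$ in the domain of $A$.

Let $\|g\|_2=1$ and $\eta=\|(A_r-i\beta)g\|_2$. Then $\operatorname{Var}_\pi g\le\mathcal E(g)\le\eta$. After multiplying $g$ by a phase, we have $\|g-1\|_2^2\le2\eta$. The operator $Q=\theta(s-A_r)^{-1}$ is a contraction, and
$$\langle Q\mathbf 1,\mathbf 1\rangle=\frac12,\qquad\Big\|Qg-\frac{\theta}{s-i\beta}\,g\Big\|_2\le\frac\eta\theta.$$
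Consequently
$$\frac12=\Big|\frac12-\frac\theta{s-i\beta}\Big|\le\frac\eta\theta+2\sqrt{2\eta},$$
so $\eta\ge c\min(\theta,1)$. $\square$

Because $F_u$ is a conditional characteristic function, these pointwise bounds extend to the norm $W$.

**Lemma 2.3.** *Let $R>0$ and $\theta(R)\le1$.*

*(a) If $f$ is centred at $R$ and $u\le1/\theta(R)$, then*
$$E\min(1,R^2S_u^2)+\|\phi_u-1\|_{W(R)}\le C(1+u)\theta(R).$$

*(b) If $u\le\theta(R)^{-1/2}$, then $\|\Delta_{u,u}\|_{W(R)}\le C\theta(R)$, and $\|\Delta_{u,v}\|_{W(R)}\le C\theta(R)^{1/2}$ for all $v\ge0$.*

*Proof.* We may assume that $R=1$ and that $f$ is centred at $1$. Then $|\Psi|\le C\theta(1)$ on $[-1,1]$, by Lemma A.1(b). For real $y$,
$$\|e^{iry}-1-ir\sin y\|_{W(1)}\le C\min(1,y^2)\le C\int_0^1(1-\cos ry)\,dr.$$
So every characteristic function $\Phi$ satisfies
$$\|\Phi-1\|_{W(1)}\le C|\Phi(1)-1|+C\int_0^1|\Phi(r)-1|\,dr.$$
These two displays and the second bound in (2.4) prove (a).

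If $u\le\theta(1)^{-1/2}$, the first bound in (2.4) gives $\|F_u(r)-1\|_2\le C\theta(1)^{1/2}$ for $|r|\le1$. Applying the last display to the conditional law of $S_u$ given $X_0$, we get $E\|F_u-1\|_{W(1)}^2\le C\theta(1)$. Now (b) follows from (2.1). $\square$

## 3. DECOUPLING IN TOTAL VARIATION

A spectral gap controls covariances, but it gives no bound on $\beta$-mixing coefficients. We make up for this with the regularity of the laws involved. Obtaining regularity by perturbing the path is a classical idea (see [3]). Here the perturbation is a change of speed, and its cost is controlled by selfadjointness.

For an interval $J$, let $S_J=\int_Jf(X_u)\,du$. A *block sum* is a variable $T=\sum_iS_{J_i}$, over at most six intervals $J_i$ with disjoint interiors. We also allow the blocks after a given one to be read on an independent copy of $X$. Cut each block $J$ into at most three intervals $I$, and let $\mathbf Y$ be the vector of all the variables
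$$Y_I=S_I-\frac{|I|}{|J|}S_J.$$

**Lemma 3.1.** *For each $\ell>0$ there is a subprobability density $p$ such that*
$$P(T\in dz,\ |\mathbf Y|_\infty\ge\ell)\le p(z)\,dz\le P(T\in dz),\qquad|\hat p(r)|\le\frac{C}{\ell|r|}.$$
*In particular, $\|p\|_2\le C\ell^{-1/2}$ and $\|p-p(\cdot-a)\|_2\le C|a|^{1/2}/\ell$.*

*Proof.* Let $\beta$ be real. The map $a\mapsto e^{aL+i\beta M_f}$ is holomorphic on $\operatorname{Re}a>0$, by the perturbation series [6, Ch. IX]. Its values are contractions, because $L$ is selfadjoint and non-positive. Cauchy's inequality gives
$$\|e^{aL+i\beta M_f}-e^{a'L+i\beta M_f}\|_{2,2}\le|\log(a/a')|,\qquad a,a'>0.\tag{3.1}$$

Let $|\rho|_\infty\le|r|/4$. We can write $rT+\rho\cdot\mathbf Y=\sum_Ir_IS_I$, where $|r_I-r|\le2|\rho|_\infty$ and $\sum_{I\subset J}|I|r_I=|J|r$ for each block $J$. The quantity $Ee^{irT+i\rho\cdot\mathbf Y}$ is the matrix element at $\mathbf 1$ of a product of contractions. These are the operators $e^{|I|(L+ir_IM_f)}$, together with operators $P_u$ or $g\mapsto\pi(g)$ between the blocks.

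In each factor we replace $L$ by $(r_I/r)L$. By (3.1), the error is at most $C|\rho|_\infty/|r|$. The factor becomes $e^{(|I|r_I/r)A_r}$, and the product over a block becomes $e^{|J|A_r}$. Hence
$$\big|E\big[(e^{i\rho\cdot\mathbf Y}-1)e^{irT}\big]\big|\le C|\rho|_\infty/|r|.\tag{3.2}$$
This is trivially true for the other values of $\rho$.

Take a smooth function $0\le\omega\le1$, supported in $[-1,1]^{\dim\mathbf Y}$, with $\omega(0)=1$. Consider the measure $E[1-\omega(\mathbf Y/\ell);\,T\in dz]$. By Fourier inversion for $\omega$ and (3.2), its Fourier transform is bounded by $\min(1,C/(\ell|r|))$. Plancherel's theorem gives the density and the two $L^2$ bounds. $\square$

For the rest of this section, $t$ exceeds a large absolute constant, and
$$\varepsilon=\frac{K\log t}{t},\qquad d=40\log t,$$
where $K$ is an absolute constant chosen in Lemma 4.2. We assume that
$$f\text{ is centred at }1\quad\text{and}\quad\theta(1)\le\varepsilon.\tag{3.3}$$
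All blocks now have lengths in $[d,t^3]$. By the Markov property, two bounded variables depending on stretches of the path at distance $u$ have correlation at most $e^{-u}$.

**Lemma 3.2.** *Let $\mu$ be the law of a block sum. There is a positive measure $\beta$ of mass at most $t^{-3/2}$, and for each $y\ge t^4$ a density $p_y\le\mu$ given by Lemma 3.1 with $\ell=y/t^4$, such that $\mu-p_y\le\beta$ on $\{|z|\ge y/8\}$.*

*Proof.* Cut off the first and the last unit interval of each block. Let $G$ be the event that in every block at least one of these two intervals has $|S_I|\le1$. By Lemma 2.3(a),
$$P(G^c)\le C(\varepsilon^2+e^{-d})\le t^{-3/2}.$$
On $G\cap\{|T|\ge y/8\}$, some block has $|S_J|/|J|\ge y/(48t^3)$. Therefore $|\mathbf Y|_\infty\ge y/(48t^3)-1\ge y/t^4$. We take $\beta=P(G^c,\,T\in\cdot)$. $\square$

**Lemma 3.3.** *Let $U$ and $V$ be block sums on the same path, with at most six blocks in all. Suppose that the blocks of $V$ come after those of $U$, at distance at least $d$. Then*
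$$\big\|Ee^{ir(U+V)}-Ee^{irU}\,Ee^{irV}\big\|_{W(1)}\le Ct^{-3/2}.$$

*Proof.* Let $V'$ be a copy of $V$ independent of $U$. Since the left side is bounded by a total variation norm after convolution with $\kappa_2$, it suffices to bound $E\varphi(U+V)-E\varphi(U+V')$ for real $\varphi$ with $|\varphi|,|\varphi'|\le1$.

Let $y_j=2^jt^4$. Call $j(y)=\min\{j\ge0:|y|\le y_j\}$ the *shell* of $y$. Put
$$m_j=2^{-j}+\sum_{i\ge0}2^{-|i-j|}\big(P(j(U)=i)+P(j(V)=i)\big).$$
Then $m_0\ge1$, $\sum_jm_j\le8$ and $m_i\ge2^{-|i-j|}m_j$.

*Step 1: smoothing of $\varphi$.* Let $(\chi_j)_{j\ge0}$ be the even, piecewise linear partition of unity with $\chi_0=1$ on $[-y_0,y_0]$ and nodes $\chi_j(y_j)=1$. Put
$$\delta_j=y_jm_j^2t^{-12},\qquad\varphi_j(y)=\frac1{\delta_j}\int_0^{\delta_j}\varphi(y+a)\,da,\qquad\tilde\varphi=\chi_0\varphi+\sum_{j\ge1}\chi_j\varphi_j.$$
Let $\mu$ be the law of $U+V$ or of $U+V'$, and let $p=p_{y_j}$ be given by Lemma 3.2. For $0\le a\le\delta_j$, Lemma 3.1 and the Cauchy–Schwarz inequality give
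$$\|\chi_jp-(\chi_jp)(\cdot-a)\|_1\le\frac{Ca}{y_j}+Cy_j^{1/2}\,\frac{t^4a^{1/2}}{y_j}\le Cm_jt^{-2}.$$
Thus $|\int\chi_j(\varphi-\varphi_j)\,d\mu|\le Cm_jt^{-2}+2\int\chi_j\,d\beta$. Summing over $j$, we may replace $\varphi$ by $\tilde\varphi$ at a cost $Ct^{-3/2}$. Moreover $|\tilde\varphi|\le1$, and almost everywhere on shell $j$,
$$|\tilde\varphi'|\le\frac{Ct^{12}}{y_jm_j^2}.\tag{3.4}$$

*Step 2: approximation of finite rank.* Let $\eta=t^{-32}$. Using quantiles of $|U|$ and $|V|$, partition $\mathbb R$ symmetrically into at most $C/\eta$ cells. Each cell is a point or an open interval, $\{0\}$ is a cell, and each open cell has probability at most $\eta$ for both $U$ and $V$.

Let $I(y)$ be the cell of $y$, and write $I\preceq I'$ if $\sup_I|y|\le\inf_{I'}|y|$. Two cells are comparable unless they are open and equal up to sign. Define
$$\Phi^+(u,v)=\begin{cases}\sup_{u+I(v)}\tilde\varphi&\text{if }I(v)\preceq I(u),\\ \sup_{I(u)+v}\tilde\varphi&\text{otherwise, if }I(u)\preceq I(v),\\ 1&\text{in the remaining case.}\end{cases}$$
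Define $\Phi^-$ in the same way, with infima and the value $-1$. Then $\Phi^-(u,v)\le\tilde\varphi(u+v)\le\Phi^+(u,v)$. Each of $\Phi^\pm$ is a sum of at most $C/\eta$ products $a(u)b(v)$ with $|a|,|b|\le1$. Hence
$$|E\tilde\varphi(U+V)-E\tilde\varphi(U+V')|\le C\eta^{-1}e^{-d}+E(\Phi^+-\Phi^-)(U,V').$$
The first term is $Ct^{-8}$, and incomparable cells contribute at most $4\eta$ to the second. By symmetry, it remains to bound
$$E\big[\operatorname{osc}(\tilde\varphi,\,U+I(V'));\ I(V')\preceq I(U)\big].\tag{3.5}$$
We distinguish two cases, according to the shell $j$ of the value $u$ of $U$.

*Step 3: shells with $m_j\ge t^{-2}$.* Fix $u$. If $j\ge1$, we first discard the cells which meet $\{v:|u+v|\le t^{-7}y_j\}$. By Lemma 3.2 for $V$, their total probability is at most
$$t^{-3/2}+\|p_{y_j}\|_2\,(2t^{-7}y_j)^{1/2}+2\eta\le Ct^{-3/2}.$$
For the other cells $I\preceq I(u)$, the sets $u+I$ are disjoint and lie in $\{t^{-7}y_j\le|y|\le2y_j\}$. By (3.4), the variation of $\tilde\varphi$ on this set is at most
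$$Ct^{12}m_j^{-2}\sum_{i\le j+1,\ 2^{j-i}\le t^7}4^{|i-j|}\le Ct^{30}.$$
If $j=0$, we discard nothing, and the variation on $\{|y|\le2y_0\}$ is at most $Ct^{12}$. Point cells have no oscillation, and open cells have probability at most $\eta$. So these shells contribute at most $Ct^{-3/2}+C\eta t^{30}$ to (3.5).

*Step 4: shells with $m_j<t^{-2}$.* Here $j\ge1$. Fix the cell $I$, and let $a=\sup_I|y|\le|u|$. If $a\le y_jm_j^2t^{-14}$, then (3.4) shows that the oscillation on $u+I$ is at most $Ct^{-2}$. Otherwise, with $i=j(a)\le j$, we have $m_j\le t^72^{-(j-i)/2}$. The probability that $U$ lies in such a shell is at most
$$\sum_{n\ge0}\min(t^{-2},\,t^72^{-n/2})\le Ct^{-2}\log t.$$
So (3.5) is at most $Ct^{-3/2}$, which completes the proof. $\square$

We can now isolate the leading term of $\Delta_{u,v}$.

**Lemma 3.4.** *For $3d\le u,v\le t^3$,*
$$\|\Delta_{u,v}-\Delta_{d,d}\,\phi_{u-2d}\,\phi_{v-2d}\|_{W(1)}\le Ct^{-4/3}.$$

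*Proof.* Cut $[0,u+v]$ into consecutive blocks $J_1,\dots,J_6$ of lengths $u-2d,\,d,\,d,\,d,\,d,\,v-2d$. Put $e_i=e^{irS_{J_i}}$ and $\xi_i=e_i-1$. Covariances are taken to be bilinear, and $\approx$ means equality up to $Ct^{-4/3}$ in $W(1)$. Applying Lemma 3.3 across $J_3$ and then across $J_4$,
$$\Delta_{u,v}=\operatorname{Cov}(e_1e_2e_3,\,e_4e_5e_6)\approx\operatorname{Cov}(e_1e_2\xi_3,\,\xi_4e_5e_6).$$

Let $a_i=\min(1,|S_{J_i}|)$. Then $\|\xi_i\|_{W(1)}\le Ca_i$, and $Ea_i^2\le C\varepsilon d$ for $2\le i\le5$ by Lemma 2.3(a). Deleting $e_2$ changes the last covariance by at most
$$C\big(Ea_2a_3a_4+Ea_2a_3\,Ea_4\big)\le C(\varepsilon d)^{3/2}\le Ct^{-4/3}.$$
Here we used the Cauchy–Schwarz inequality and $Ea_2^2a_4^2\le Ea_2^2\,Ea_4^2+e^{-d}$. We delete $e_5$ in the same way.

Finally, we expand $\xi_3$ and $\xi_4$ and apply Lemma 3.3 across $J_2$ and $J_5$:
$$\operatorname{Cov}(e_1\xi_3,\,\xi_4e_6)\approx Ee_1\,Ee_6\operatorname{Cov}(\xi_3,\xi_4)=\phi_{u-2d}\,\phi_{v-2d}\,\Delta_{d,d}.\qquad\square$$

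## 4. KOLMOGOROV-TYPE BOUND FOR BOUNDED FUNCTIONS

Inequality (1.1) is trivial for bounded $t$, so we keep $t$ large. We treat low and high frequencies separately.

**Lemma 4.1.** *If $\theta(R)\le\varepsilon$, then $\|(\mu_t-\nu_t)*\kappa_R\|_{TV}\le C/t$.*

*Proof.* After an affine change of $f$, we may assume that $R=1$ and that (3.3) holds. For $r\ne0$, put
$$\bar\phi_u=\int_0^\infty e^{v\overline\Psi}\phi_{u+v}\,dv,\qquad\Gamma_u=2\theta\int_0^\infty e^{v\overline\Psi}\Delta_{u,v}\,dv.$$
By (2.3), $\Gamma_u=2\theta\bar\phi_u-\phi_u$ and $2\theta\bar\phi_0=1$. Also
$$\partial_u\bar\phi_u=-\overline\Psi\,\bar\phi_u-\phi_u=\Psi\bar\phi_u+\Gamma_u.$$
Solving this equation gives the identity
$$\phi_u-e^{u\Psi}=-\Gamma_u+2\theta\int_0^ue^{(u-a)\Psi}\,\Gamma_a\,da.\tag{4.1}$$

Define $R_j$ by $\theta(R_j)=\theta_j:=2^{-j}\theta(1)$, and let $n\le C\log t$ be the first index with $\theta_n\le t^{-2}$. Centring $f$ at $R_n$, Lemmas 2.3(a) and A.1(b) show that $\phi_t$ and $e^{t\Psi}$ are both within $C/t$ of $1$ in $W(R_n)$. Thus
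$$\|(\mu_t-\nu_t)*\kappa_{R_n}\|_{TV}\le C/t.\tag{4.2}$$

For $j<n$, the Fourier transform of $\kappa_{R_j}-\kappa_{R_{j+1}}$ is supported in $B_j=\{R_{j+1}/2\le|r|\le R_j\}$. On this set $\theta\ge\theta_j/8$. Write $\|\cdot\|_j$ for the norm of $W(B_j)$. Lemmas A.1 and 2.3(b) give
$$\|\theta\|_j\le C\theta_j,\qquad\|e^{v\Psi}\|_j=\|e^{v\overline\Psi}\|_j\le Ce^{-cv\theta_j},\qquad\|\Delta_{d,d}\|_j\le C\theta_j,$$
and $\|\Delta_{u,v}\|_j\le C\sqrt\varepsilon$ whenever $\min(u,v)\le3d$.

It follows that $\|\Gamma_u\|_j\le C\sqrt\varepsilon$ for $u\le3d$. For $3d\le u\le t$, we split the integral defining $\Gamma_u$. The range $v<3d$ contributes at most $Cd\varepsilon^{3/2}$, and the range $v>t^3$ at most $Ce^{-ct}$. Lemma 3.4 applies in between, and we obtain
$$\|\Gamma_u\|_j\le C\theta_j\|\phi_{u-2d}\|_j+Ct^{-4/3},\qquad3d\le u\le t.\tag{4.3}$$

In particular $\|\Gamma_u\|_j\le C\sqrt\varepsilon$ for all $u\le t$. By (4.1), this gives $\|\phi_u\|_j\le Ce^{-cu\theta_j}+C\sqrt\varepsilon$ for $u\le t$. We insert this bound in (4.3):
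$$\|\Gamma_u\|_j\le C\theta_je^{-cu\theta_j}+Ct^{-4/3},\qquad3d\le u\le t.$$
We now use (4.1) a second time. The range $a<3d$ contributes at most $Cd\varepsilon^{3/2}$, so
$$\|\phi_t-e^{t\Psi}\|_j\le C\theta_j(1+t\theta_j)e^{-ct\theta_j}+Ct^{-4/3}.$$
Since $(\theta_j)$ is geometric and $n\le C\log t$, the sum over $j<n$ is at most $C/t$. Together with (4.2), this proves the lemma. $\square$

**Lemma 4.2.** *For a suitable absolute $K$, if $\theta(R)=\varepsilon$, then*
$$\|\mu_t-\mu_t*\kappa_R\|_{TV}+\|\nu_t-\nu_t*\kappa_R\|_{TV}\le C/t.$$

*Proof.* Assume again that $R=1$ and that (3.3) holds. Write $\mathcal H\mu=\mu-\mu*\kappa$. The Fourier transform of $\mathcal H\mu$ vanishes on $[-\frac12,\frac12]$, and $\theta\ge\varepsilon/4$ outside this interval. Let $Y=S_{t/2}-S_t/2$. By (2.5) and Lemma A.1(c), we can choose $K$ so that
$$\|\mathcal H\nu_t\|_{TV}+\sup_{|r|\ge1/2}|\phi_t(r)|+\sup_{|r|\ge1}|Ee^{irY}|\le Ct^{-20}.\tag{4.4}$$
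It remains to bound $\mathcal H\mu_t$.

*The region $|z|\le t^{10}$.* By Esséen's concentration inequality and (4.4),
$$P(|Y|\le1/t)\le Ct^{-1}\int_0^t|Ee^{irY}|\,dr\le C/t.$$
Apply Lemma 3.1 to $[0,t]$ cut in halves, with $\ell=1/t$. This gives $\mu_t=p+\gamma$ with $\|\gamma\|_{TV}\le C/t$. Let $\upsilon$ be the uniform law on $[0,t^{-14}]$. Then
$$\mathcal H\mu_t=\mathcal H(\mu_t*\upsilon)+\mathcal H(p-p*\upsilon)+\mathcal H(\gamma-\gamma*\upsilon).$$
The first term has $L^2$-norm at most $Ct^{-13}$, by (4.4). The second has $L^2$-norm at most $Ct^{-6}$, by Lemma 3.1. The third has total variation at most $C/t$. So this region contributes at most $C/t$.

*The regions $y/2<|z|\le y$, with $y=2^jt^{10}$ and $j\ge1$.* By Lemma 3.2, $\mu_t=p_y+\beta_y+\gamma_y$, where $0\le\beta_y\le\beta$ and $\gamma_y$ is a subprobability carried by $\{|z|<y/8\}$.

Since $|\hat p_y(r)|\le Ct^4/(y|r|)$, we have $\|\mathcal Hp_y\|_2\le Ct^4/y$. So $\mathcal Hp_y$ contributes at most $Ct^4y^{-1/2}$ on the region. The decay of $\kappa$ shows that $\mathcal H\gamma_y$ contributes at most $C/y$. Finally $|\mathcal H\beta_y|\le\beta+\beta*|\kappa|$, and this measure does not depend on $y$ and has mass at most $Ct^{-3/2}$. The sum over $j$ is at most $C/t$. $\square$

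The proof of (1.1) for bounded $f$ is now immediate. If $\theta$ takes the value $\varepsilon$, we combine Lemmas 4.1 and 4.2. Otherwise Lemma 4.1 holds for every $R$, and we let $R\to\infty$, using the lower semicontinuity of the total variation norm. The exponent $\Psi$ does not depend on $t$. For constant $f$ we take $Z_t=S_t$.

## 5. UNBOUNDED FUNCTIONS AND OPTIMALITY OF THE RATE

*End of the proof of (1.1).* Let $f$ be admissible, and let $f_n=f\mathbf 1_{\{|f|\le n\}}$, with exponent $\Psi_n$ and characteristic functions $\phi^{(n)}_t$. By dominated convergence, $S_t(f_n)\to S_t$ almost surely. Section 4 gives
$$|\phi_t^{(n)}(r)-e^{t\Psi_n(r)}|\le C/t\qquad\text{for all }n,\ r,\ t.\tag{5.1}$$
Fix $t_1$ with $C/t_1\le1/8$. By tightness, $|\phi_{t_1}^{(n)}-1|\le1/8$ on a neighbourhood of $0$ which does not depend on $n$. There $|e^{t_1\Psi_n}-1|\le1/4$, so the continuous functions $\Psi_n$ are uniformly bounded near $0$.

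By Lemma A.1(d), along a subsequence $\Psi_n(r)\to\Psi(r)-\gamma$ for $r\ne0$, with $\Psi$ of class $\mathcal B$ and $\gamma\ge0$. Letting $n\to\infty$ and then $r\to0$ in (5.1), we get $1-e^{-\gamma t}\le C/t$ for all $t$. Hence $\gamma=0$. Both laws in (1.1) thus converge weakly for every $t$, and the inequality passes to the limit. $\square$

*Proof of the lower bound.* In Example 1.7 we have $\lambda_1=1$ and
$$\partial_t^2\phi_t+\partial_t\phi_t+r^2\phi_t=0,\qquad\phi_0=1,\qquad\partial_t\phi_t|_{t=0}=0.$$
For small $r$, this gives
$$\phi_t(r)=\frac{1+\Lambda}{1+2\Lambda}\,e^{t\Lambda}+O(e^{-t/2}),\qquad\Lambda=-r^2-r^4+O(r^6).$$
So for fixed $a$, $\log\phi_t(a/\sqrt t)=-a^2+(a^2-a^4)/t+O(t^{-2})$. With $r=t^{-1/2}$ we find
$$\phi_t(r)^4-\phi_t(2r)=12e^{-4}t^{-1}+O(t^{-2}).$$
On the other hand, every infinitely divisible law satisfies $|\hat D(2r)|\ge|\hat D(r)|^4$, because $1-\cos2x\le4(1-\cos x)$. Therefore
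$$5\|\mu_t-D\|_{TV}\ge12e^{-4}t^{-1}+O(t^{-2}),$$
uniformly in $D$. This completes the proof of Theorem 1.1. $\square$

*Proof of Corollary 1.3.* The class $\mathcal B$ is weakly closed, by Lemma A.1(d). So by (1.1) every limit belongs to it.

Conversely, let $m$ be a finitely supported positive measure on $\mathbb R\setminus\{0\}$. Consider the process which is resampled at rate $1$ from the law $t^{-1}m+(1-t^{-1}m(\mathbb R))\delta_0$, and let $f(x)=x$. This process is reversible with gap $1$. As $t\to\infty$, $S_t$ converges in law to $\sum_ik_i\xi_i$, where $(k_i)$ is a Poisson process of intensity $m$ and the $\xi_i$ are independent standard exponential variables. By (A.1), the translates of these laws are dense in $\mathcal B$. A diagonal argument concludes the proof. $\square$

## 6. BERRY–ESSÉEN BOUND IN TOTAL VARIATION

For laws of $\mathcal B$, two values of the exponent control the distance to the Gaussian.

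**Lemma 6.1.** *Let $D\in\mathcal B$ have exponent $\Psi$, and let $N=\mathcal N(0,1)$. Put $\eta(r)=\Psi(r)+r^2/2$ and $\alpha=\max(|\eta(1)|,|\eta(2)|)$. Then*
$$\|D-N\|_{TV}\le C\alpha\qquad\text{and}\qquad\|D-N\|_{TV}\le Cd_K(D,N).$$

*Proof.* For the first bound we may assume that $\alpha$ is small and positive. From (A.1),
$$\eta(r)=ibr-\big(\tau(\mathbb R)-\tfrac12\big)r^2+(1-r^2)\int\frac{irk}{1-irk}\,\tau(dk).\tag{6.1}$$
Taking real and imaginary parts at $r=1$ and $r=2$, we get
$$|b|+\big|\tau(\mathbb R)-\tfrac12\big|+\int\min(1,k^2)\,d\tau+\Big|\int_{|k|\le1}k\,d\tau\Big|\le C\alpha.\tag{6.2}$$
If $\alpha=0$, these relations give $D=N$.

By (A.2), the part of $\tau$ in $\{|k|>1\}$ gives a compound Poisson term of rate at most $C\alpha$, and a drift of size at most $C\alpha$. Deleting the compound Poisson term changes $D$ by at most $C\alpha$ in total variation. The resulting law $D_0\in\mathcal B$ has exponent $-r^2/2+\eta_0(r)$, where $|\eta_0|+|\eta_0'|\le C\alpha(1+r^4)$ by (6.1) and (6.2).

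Let $R=\alpha^{-1/8}$. On $[-R,R]$, the function $\hat D_0-\hat N$ and its derivative are bounded by $C\alpha(1+|r|^5)e^{-r^2/2}$. The inequality $\|\mu\|_{TV}\le C(\|\hat\mu\|_2+\|\hat\mu'\|_2)$ then gives $\|(D_0-N)*\kappa_R\|_{TV}\le C\alpha$. By Lemma A.1(c), convolution with $\kappa_R$ changes $D_0$ and $N$ by at most $Ce^{-cR^2}\le C\alpha$. This proves the first bound.

For the second we may assume that $d_K(D,N)$ is small. Then $\alpha$ is small, by Lévy's continuity theorem. By (6.1) and (6.2), $\hat D-\hat N$ is $C\alpha$-Lipschitz on $[\frac12,\frac52]$. Its modulus is at least $c\alpha$ at one of the points $1,2$. So for one of two fixed smooth bump functions $\omega$,
$$c\alpha\le\Big|\int(\hat D-\hat N)\,\omega\,dr\Big|=\Big|\int\hat\omega\,d(D-N)\Big|\le Cd_K(D,N),$$
where the last step is an integration by parts. $\square$

*Proof of Theorem 1.4.* Since $\mathcal B$ is invariant under affine maps, (1.3) follows from Theorem 1.1 and Lemma 6.1.

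For (1.4), suppose first that $f$ is bounded. Write $\sigma=\sigma_f$ and $v=H^{-1}f$, and let $\beta$ be the minimum in (1.4). Since $\sigma^2\le2\|f\|_2^2$, we have $\beta\ge c$, so we may assume $t\ge1$. We use the notation of Lemma 2.1. By (2.3),
$$|\Psi|=|r\pi(fw)|\le|r|\,\sigma\,\mathcal E(w)^{1/2}\le|r|\,\sigma\,|\Psi|^{1/2}.$$
So $|\Psi|\le\sigma^2r^2$ and $\|w\|_2\le\sigma|r|$. Also $\|v\|_2\le\sigma$. Substituting $Hw=irf+ir\tilde M_fw-sw$ in $\pi(fw)=\pi(vHw)$ gives
$$\Psi(r)+\tfrac12\sigma^2r^2=-r^2\pi(vfw)-irs\,\pi(vw).$$
The last term is at most $\sigma^4r^4$ in modulus, and $|\pi(vfw)|\le\|f\|_\infty\sigma^2|r|$.

Alternatively, (2.2) reads $Hw=(irf-s)(1+w)+2\theta$, and $\Psi=ir\pi(f(1+w))$. Since $|1+w|\le2$, we get $\|Hw\|_3\le C|r|\,\|f\|_3$. By the Riesz–Thorin theorem, $P_u$ has norm at most $2e^{-2u/3}$ on the functions of mean zero in $L^3(\pi)$. So $H^{-1}$ has norm at most $3$ there, and Hölder's inequality gives $|\pi(vfw)|\le C|r|\,\|f\|_3^3$.

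In both cases,
$$\big|t\Psi(r/(\sigma\sqrt t))+r^2/2\big|\le C\beta/\sqrt t\qquad\text{for }r=1,2.$$
Lemma 6.1 and Theorem 1.1 now give (1.4). For $f\in L^3(\pi)$, we apply this to the centred truncations of $f$. Their $L^3$-norms and asymptotic variances converge, and we conclude by lower semicontinuity. $\square$

## APPENDIX A. LAWS WITH COMPLETELY MONOTONE JUMPS

The link between these laws and Nevanlinna functions is due to Rogers [11]; see also [8]. By Bernstein's theorem, the exponents of the laws of $\mathcal B$ are the functions
$$\Psi(r)=ibr+\int_{\mathbb R}\frac{irk-r^2}{1-irk}\,\tau(dk),\tag{A.1}$$
where $b\in\mathbb R$ and $\tau$ is a finite positive measure. An atom of $\tau$ at $0$ gives the Gaussian part. For $k\ne0$,
$$\frac{irk-r^2}{1-irk}=\frac{1+k^2}{k^2}\Big(\frac1{1-irk}-1\Big)-\frac{ir}k.\tag{A.2}$$
Thus the jumps have the form $k\xi$, where $\xi$ is a standard exponential variable and $k$ has intensity $m(dk)=(1+k^2)k^{-2}\tau(dk)$. Note that $\Psi(1)=ib-\tau(\mathbb R)$.

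**Lemma A.1.** *Let $\Psi$ be of the form (A.1) with $\tau\neq0$, and let $R>0$.*

*(a) The function $\theta$ is even, continuous and strictly increasing on $[0,\infty)$, and $\theta(2r)\le4\theta(r)$.*

*(b) We have $\|\theta\|_{W(R)}\le C\theta(R)$. If $\operatorname{Im}\Psi(R)=0$, then $\|\Psi\|_{W(R)}\le C\theta(R)$.*

*(c) For $u\ge0$, $\|e^{u\Psi}\|_{W(\{|r|\ge R\})}\le Ce^{-cu\theta(R)}$. Consequently, the law $\nu_u$ with exponent $u\Psi$ satisfies $\|\nu_u-\nu_u*\kappa_{2R}\|_{TV}\le Ce^{-cu\theta(R)}$.*

*(d) Any sequence of exponents of the form (A.1) which is uniformly bounded near $0$ has a subsequence converging on $\mathbb R\setminus\{0\}$ to $\Psi_\infty-\gamma$, where $\Psi_\infty$ has the form (A.1) and $\gamma\ge0$.*

*Proof.* Part (a) follows from the formula
$$\theta(r)=\int\frac{r^2(1+k^2)}{1+r^2k^2}\,\tau(dk).$$
The class $\mathcal B$ is invariant under dilations, so in (b) and (c) we take $R=1$.

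(b) Removing the drift, we have $b=0$ and $\tau(\mathbb R)=\theta(1)$. The function $1/(1-irk)$ is a characteristic function, and $\|r\|_{W(1)}\le C$. So the integrand of (A.1) has $W(1)$-norm at most $C$. This is direct for $|k|\le1$, and follows from (A.2) for $|k|>1$.

(c) Let $\nu=\nu_{u_0}$, where $u_0\theta(1)=M$ is a large constant. Condition on the Poisson process $(k_i)$ of intensity $u_0m$. The conditional law is a translated convolution of a Gaussian law and of exponential laws. It is therefore log-concave, with variance $V=2u_0\tau(\{0\})+\sum k_i^2$. Since $1-e^{-x}\ge x/(1+x)$,
$$Ee^{-V}=\exp\Big(-2u_0\tau(\{0\})-u_0\int(1-e^{-k^2})\,dm\Big)\le e^{-M}.$$
A log-concave density of variance $V$ is unimodal and bounded by $CV^{-1/2}$. Hence
$$\|\nu-\nu*\delta_a\|_{TV}\le2e^{-M/2}+C|a|M^{-1/2}.$$
For a suitable absolute $M$, it follows that $\|\nu-\nu*\kappa\|_{TV}\le\frac12$. The Fourier transform of $\nu-\nu*\kappa$ equals $e^{u_0\Psi}$ on $\{|r|\ge1\}$. Taking powers gives the first claim. The second follows because $1-\hat\kappa_{2R}$ vanishes on $[-R,R]$.

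(d) After a dilation, the values $\Psi_n(1)=ib_n-\tau_n(\mathbb R)$ are bounded. Along a subsequence, $b_n$ converges and $\tau_n$ converges weakly on $\mathbb R\cup\{\infty\}$. For $r\ne0$, the integrand of (A.1) extends continuously by the value $-1$ at infinity. We take for $\gamma$ the limiting mass at infinity. $\square$
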